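\documentclass[a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{A Short Convergence Proof for Parareal with Low-Rank Coarse Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the a priori error bounds of Gander, Ohlberger and
Rave for Parareal with low-rank coarse solvers. As in their theorem, the fine
solvers are affine maps on a Hilbert space with compact linear parts, and the
coarse solvers are obtained by truncating exact singular value decompositions.
Using the Pythagorean theorem instead of the triangle inequality, we replace
the usual two-term error recurrence by a telescoping sum. The resulting
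estimate contains no binomial coefficients, and both the superlinear and the
linear bound can be read off from it. It also improves them: with
$\varepsilon$ the largest discarded singular value and $N$ time intervals, $k$
iterations multiply the maximum error by at most $\sqrt{N}\,\varepsilon^k$,
provided that no singular value exceeds one.
\end{abstract}

\section{Introduction}

Time stepping is a sequential process, which limits the benefit of parallel
computers for evolution problems. The Parareal algorithm \cite{LMT} addresses
this by running accurate fine solvers $F_n$ on all time intervals at once and
coupling them through inexpensive coarse solvers $G_n$. For linear problems,
Gander, Ohlberger and Rave \cite{GOR} proposed to build $G_n$ from a truncated
singular value decomposition (SVD) of the linear part of $F_n$. Their main
result \cite[Theorem~1]{GOR} bounds the error $e_n^k$ at time index $n$ and
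iteration $k$ in terms of the largest singular value $\delta$ and the largest
discarded singular value $\varepsilon$.

We prove this theorem, under the same assumptions and with the same constants,
by a simpler argument. A low-rank Parareal step takes the retained components
of its input from the new iterate and the discarded components from the old
one. These two parts are orthogonal, and so are their images under the linear
part of the fine solver. Hence the squared errors telescope in time, and we
obtain an energy $E_n^k\ge\|e_n^k\|^2$ with
\[
    E_n^k\le\varepsilon^2E_{n-1}^{k-1}.
\]

The established approach starts instead from the two-term recurrence
\begin{equation}\label{eq:classical}
    \|e_n^k\|\le\varepsilon\|e_{n-1}^{k-1}\|+\delta\|e_{n-1}^k\|,
\end{equation}
and most of the work lies in solving it and estimating the solution.
Recurrences of this type were treated with powers of Toeplitz matrices in
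\cite{GV} and with generating functions in \cite{GH,GLRS}. In \cite{GOR},
\eqref{eq:classical} is resolved by an induction on $n$ followed by an
induction on $k$. The proof there estimates three sums of binomial
coefficients and uses a separate iteration for the linear bound. Our proof
does not use \eqref{eq:classical}. It contains one binomial sum, whose only
purpose is to compare two of the right-hand sides in the statement of the
theorem. On the other hand, \eqref{eq:classical} requires only norm bounds,
whereas we make real use of the hypothesis that $G_n$ is a truncated SVD.

Regarding earlier uses of projections in Parareal, we refer to the Krylov
subspace enhanced method \cite{FCDB,GP}, which applies the fine solver to an
orthogonal projection of the iterate, and to the recent analysis \cite{TXZS},
which bounds one iteration in terms of the projected error and its complement.
Closest to our argument are \cite[Theorem~1]{GOR24} and
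\cite[Theorem~2]{GOR}. There the error is split into retained and discarded
parts to obtain the rate $\varepsilon$, for a time-independent linear part
that commutes with the projection. We need neither of these two assumptions.
Summing a local inequality between squared norms is the standard discrete
energy method; our contribution is the choice of an energy that contracts
under the low-rank Parareal iteration.

In Section~\ref{sec:algorithm} we recall the algorithm.
Section~\ref{sec:analysis} contains the complete proof and a sharper bound
that follows from it. Section~\ref{sec:example}, which is not needed for the
proof, shows that this sharper bound is attained.

\section{Definition of the Algorithm}\label{sec:algorithm}

We work in the setting of \cite{GOR}. Let $V$ be a Hilbert space and
$u_0\in V$. For $1\le n\le N$, the fine solver is an affine map
$F_nv=F_n'v+b_n$ on $V$ with compact linear part $F_n'$. The sequence to be
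approximated is $u_n:=F_nu_{n-1}$. We write the SVD of $F_n'$ as
\[
    F_n'v=\sum_{r=1}^{\rank F_n'}\sigma_{n,r}\,(\varphi_{n,r},v)\,\psi_{n,r},
    \qquad \sigma_{n,1}\ge\sigma_{n,2}\ge\ldots,
\]
with orthonormal families $(\varphi_{n,r})_r$ and $(\psi_{n,r})_r$, and we put
$\sigma_{n,r}:=0$ for $r>\rank F_n'$. Singular values may be repeated.

Given a truncation rank $0\le R_n\le\rank F_n'$, let $P_n$ be the orthogonal
projection onto $\Span\{\varphi_{n,1},\ldots,\varphi_{n,R_n}\}$, and let
$Q_n:=I-P_n$. The low-rank coarse solver is
\[
    G_nv:=G_n'v+b_n,\qquad G_n':=F_n'P_n.
\]
The Parareal iterates are defined by $u_0^k:=u_0$ for $k\ge0$, by
$u_n^0:=G_nu_{n-1}^0$, and for $k\ge1$ by
\begin{equation}\label{eq:parareal}
    u_n^k:=F_nu_{n-1}^{k-1}+G_nu_{n-1}^k-G_nu_{n-1}^{k-1}
          =F_n\bigl(P_nu_{n-1}^k+Q_nu_{n-1}^{k-1}\bigr).
\end{equation}
Throughout, we write
\[
    e_n^k:=u_n^k-u_n,\qquad b_0:=u_0,\qquad
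    \delta:=\max_{1\le n\le N}\sigma_{n,1},\qquad
    \varepsilon:=\max_{1\le n\le N}\sigma_{n,R_n+1}.
\]
Empty sums and maxima are zero, empty products of operators are the identity,
and $0^0=1$.

\section{Convergence analysis}\label{sec:analysis}

The SVD enters the analysis through one inequality. For all $v,w\in V$, the
orthonormality of the $\psi_{n,r}$ and Bessel's inequality give
\begin{equation}\label{eq:pythagoras}
\begin{aligned}
    \|F_n'(P_nv+Q_nw)\|^2
    &=\sum_{r\le R_n}\sigma_{n,r}^2|(\varphi_{n,r},P_nv)|^2
     +\sum_{r>R_n}\sigma_{n,r}^2|(\varphi_{n,r},Q_nw)|^2\\
    &\le\delta^2\|P_nv\|^2+\varepsilon^2\|Q_nw\|^2.
\end{aligned}
\end{equation}
Summing it over time leads to our basic estimate.

\begin{lemma}\label{lem:energy}
In the setting of Section~\ref{sec:algorithm}, for $1\le n\le N$ and $k\ge1$,
\begin{equation}\label{eq:key}
    \|e_n^k\|
    \le\varepsilon^k
       \Biggl(\sum_{m=1}^{n-k}\delta^{2(n-m-k)}\|e_m^0\|^2\Biggr)^{1/2}
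    \le\varepsilon^k\sum_{m=1}^{n-k}\delta^{n-m-k}\|e_m^0\|.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le n\le N$ and $k\ge0$, define the energy
\[
    E_n^k:=\|e_n^k\|^2+\sum_{m=0}^{n-1}\delta^{2(n-m)}\|Q_{m+1}e_m^k\|^2.
\]
Now let $n,k\ge1$ and $0\le m<n$. Subtracting the fine solution from
\eqref{eq:parareal} gives
\begin{equation}\label{eq:error}
    e_{m+1}^k=F_{m+1}'\bigl(P_{m+1}e_m^k+Q_{m+1}e_m^{k-1}\bigr).
\end{equation}
By \eqref{eq:pythagoras} and $\|P_{m+1}v\|^2=\|v\|^2-\|Q_{m+1}v\|^2$, it
follows that
\[
    \|e_{m+1}^k\|^2-\delta^2\|e_m^k\|^2+\delta^2\|Q_{m+1}e_m^k\|^2
    \le\varepsilon^2\|Q_{m+1}e_m^{k-1}\|^2.
\]
Multiply by $\delta^{2(n-1-m)}$ and sum over $m$. Since $e_0^k=0$, the first
two terms telescope to $\|e_n^k\|^2$, so
\[
    E_n^k\le\varepsilon^2\sum_{m=0}^{n-1}\delta^{2(n-1-m)}
            \|Q_{m+1}e_m^{k-1}\|^2
         \le\varepsilon^2E_{n-1}^{k-1},
\]
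where the last step is $\|Q_ne_{n-1}^{k-1}\|\le\|e_{n-1}^{k-1}\|$. For
$k\ge n$, this gives $E_n^k\le\varepsilon^{2n}E_0^{k-n}=0$. For $k<n$, it
gives
\[
    \|e_n^k\|^2\le E_n^k\le\varepsilon^{2k}E_{n-k}^0
    \le\varepsilon^{2k}\sum_{m=1}^{n-k}\delta^{2(n-m-k)}\|e_m^0\|^2.
\]
The second inequality in \eqref{eq:key} bounds an $\ell^2$-norm by an
$\ell^1$-norm.
\end{proof}

We can now prove \cite[Theorem~1]{GOR}, which we state in full.

\begin{theorem}[Gander, Ohlberger, Rave]\label{thm:main}
In the setting of Section~\ref{sec:algorithm}, let $1\le n\le N$ and $k\ge1$.
The initial error satisfies
\begin{equation}\label{eq:initial}
    \|e_n^0\|\le\sum_{m=0}^{n-1}\min\bigl(2\delta,(n-m)\varepsilon\bigr)
        \delta^{n-m-1}\|b_m\|,
\end{equation}
and the error after $k$ iterations satisfies
\begin{align}
    \|e_n^k\|
    &\le\varepsilon^k\sum_{m=1}^{n-k}\binom{n-m}{k-1}\delta^{n-m-k}\|e_m^0\|
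        \label{eq:pointwise}\\
    &\le2\varepsilon^k\sum_{m=0}^{n-k-1}\binom{n-m}{k}\delta^{n-m-k}\|b_m\|.
        \label{eq:data}
\end{align}
Moreover,
\begin{align}
    \max_{1\le n\le N}\|e_n^k\|
    &\le\binom{N}{k}\varepsilon^k\max_{1\le m\le N-k}\|e_m^0\|
    &&\text{if }\delta\le1,\label{eq:superlinear}\\
    \max_{1\le n\le N}\|e_n^k\|
    &\le\Bigl(\frac{\varepsilon}{1-\delta}\Bigr)^k
        \max_{1\le m\le N-k}\|e_m^0\|
    &&\text{if }\delta<1.\label{eq:linear}
\end{align}
\end{theorem}

\begin{proof}
Three of the bounds are weakenings of \eqref{eq:key}. As $e_n^k=0$ for
$k\ge n$, we may assume $k<n$ for these. Then \eqref{eq:pointwise} holds
because each of its binomial coefficients is at least one. The weights
$\delta^{n-m-k}$ in \eqref{eq:key} add up to at most $N\le\binom Nk$ if
$\delta\le1$, and to at most $(1-\delta)^{-1}\le(1-\delta)^{-k}$ if
$\delta<1$. This proves \eqref{eq:superlinear} and \eqref{eq:linear}.

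The other two inequalities concern only the initial error, and we obtain them
by condensing the corresponding steps of \cite{GOR}. We have
$u_n=\sum_{m=0}^nF_n'\cdots F_{m+1}'b_m$, and the same formula with $G_j'$ in
place of $F_j'$ gives $u_n^0$. Thus the coefficient of $b_m$ in $-e_n^0$ is
\[
    F_n'\cdots F_{m+1}'-G_n'\cdots G_{m+1}'
    =\sum_{j=m+1}^nF_n'\cdots F_{j+1}'\,(F_j'-G_j')\,G_{j-1}'\cdots G_{m+1}',
\]
which vanishes for $m=n$. Here $\|F_j'\|,\|G_j'\|\le\delta$ and
$\|F_j'-G_j'\|=\|F_j'Q_j\|\le\varepsilon$. For $m<n$, the left side therefore
has norm at most $2\delta^{n-m}$, and the right side has norm at most
$(n-m)\varepsilon\delta^{n-m-1}$. This proves \eqref{eq:initial}.

In particular, $\|e_m^0\|\le2\sum_{l=0}^{m-1}\delta^{m-l}\|b_l\|$, so the
right side of \eqref{eq:pointwise} is at most
\[
    2\varepsilon^k\sum_{l=0}^{n-k-1}
    \Biggl[\,\sum_{m=l+1}^{n-k}\binom{n-m}{k-1}\Biggr]\delta^{n-l-k}\|b_l\|.
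\]
Since $\binom{n-m}{k-1}$ counts the $k$-element subsets of
$\{l+1,\ldots,n\}$ with least element $m$, the bracket is at most
$\binom{n-l}{k}$. This proves \eqref{eq:data}.
\end{proof}

The final count is needed only because the theorem compares the right sides of
\eqref{eq:pointwise} and \eqref{eq:data}. To bound the error itself, one can
insert the estimate for $\|e_m^0\|$ directly into \eqref{eq:key}. The bracket
then becomes $n-l-k$, so the error bound \eqref{eq:data} holds with the smaller
factor $n-m-k$ in place of $\binom{n-m}{k}$.

Likewise, taking maxima in the first inequality of \eqref{eq:key} improves
both \eqref{eq:superlinear} and \eqref{eq:linear}:

\begin{corollary}\label{cor:sharp}
In the setting of Section~\ref{sec:algorithm}, for $1\le k<N$,
\begin{equation}\label{eq:sharp}
    \max_{1\le n\le N}\|e_n^k\|
    \le C\,\varepsilon^k\max_{1\le m\le N-k}\|e_m^0\|,
    \qquad C:=\Biggl(\sum_{j=0}^{N-k-1}\delta^{2j}\Biggr)^{1/2}.
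\end{equation}
We have $C\le\sqrt{N-k}$ if $\delta\le1$, and $C\le(1-\delta^2)^{-1/2}$ if
$\delta<1$.
\end{corollary}

Since $\varepsilon\le\delta$, the convergence is uniform in $N$ whenever
$\delta$ is bounded by a constant less than one, for any choice of truncation
ranks. By comparison, the factor in \eqref{eq:linear} decays only if
$\varepsilon+\delta<1$.

\begin{remark}
Like \cite[Theorem~1]{GOR}, our results concern exact truncated SVDs, and we
make no claim about their randomized approximations. The bounds
$\|G_n'\|\le\delta$ and $\|F_n'-G_n'\|\le\varepsilon$ alone do not imply
Lemma~\ref{lem:energy}. Indeed, for $\delta,\varepsilon>0$ take $V=\R$,
$u_0=-1$, $G_nv=\delta v$ and $F_nv=(\delta+\varepsilon)v$. Then
$e_1^0,e_2^0>0$ and $e_3^1=\varepsilon(\delta e_1^0+e_2^0)$, which violates
the first inequality in \eqref{eq:key}.
\end{remark}

\section{An extremal example}\label{sec:example}

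For a time-independent self-adjoint $F_n'$ and a fixed low-rank coarse solver,
\eqref{eq:sharp} holds with $1$ in place of $C$ \cite[Corollary~2]{GOR}. We
show that $C$ cannot be reduced in general, for any $1\le k<N$ and
$0<\varepsilon<\delta$.

Let $\xi_0,\ldots,\xi_N$ be an orthonormal basis of $V=\R^{N+1}$, and put
$\xi_{N+1}:=\xi_0$. On every time interval, let $F_n'=F'$ be the weighted
cyclic shift
\[
    F'\xi_j:=\begin{cases}
        \varepsilon\,\xi_{j+1} & 0\le j\le k,\\
        \delta\,\xi_{j+1}      & k<j\le N.
    \end{cases}
\]
Its singular values are $\delta$, with multiplicity $N-k$, and $\varepsilon$,
with multiplicity $k+1$. We take $R_n=N-k$, so that $P_n=P$ projects onto
$\Span\{\xi_{k+1},\ldots,\xi_N\}$. With $u_0:=-\xi_0$ and $b_n:=u_0-F'u_0$ for
$n\ge1$, the fine solution is $u_n=-\xi_0$.

The initial error obeys $e_n^0=F'(Pe_{n-1}^0+\xi_0)$, so
$e_n^0=\varepsilon\xi_1$ for $n\ge1$. Since $P$ annihilates
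$\xi_1,\ldots,\xi_k$, identity \eqref{eq:error} gives, successively for
$j=1,\ldots,k-1$, that $e_n^j=\varepsilon^{j+1}\xi_{j+1}$ for $n>j$ and
$e_n^j=0$ otherwise. In iteration $k$ we thus have $e_k^k=0$ and
$e_n^k=F'Pe_{n-1}^k+\varepsilon^{k+1}\xi_{k+1}$ for $n>k$. Hence
\[
    e_N^k=\varepsilon^{k+1}\sum_{j=0}^{N-k-1}\delta^j\xi_{k+1+j}.
\]
This vector has norm $C\varepsilon^{k+1}$, so equality holds in
\eqref{eq:sharp}.

\section{Conclusions}

For affine fine solvers and coarse solvers given by exact truncated SVDs, the
a priori analysis of Parareal reduces to the inequality
$E_n^k\le\varepsilon^2E_{n-1}^{k-1}$ and a standard estimate of the initial
error. This proves all bounds of \cite[Theorem~1]{GOR} without solving a
two-term recurrence. It also shows that the factors $\binom Nk$ and
$(1-\delta)^{-k}$ in these bounds can be replaced by the constant in
Corollary~\ref{cor:sharp}. A natural next question is how the energy behaves
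when the SVD is computed only approximately.

\end{document}
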